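# Beyond Labels: A Short Proof of Entropy Convergence under Edge Rewiring via Relabelling Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian et al. show that random edge rewiring drives the expected von Neumann entropy of a $d$-regular graph to its uniform average in polynomial time. The difficulty of this theorem lies in the rapid mixing of the switch chain, which they cite. Existing proofs of rapid mixing either construct multicommodity flows or bound the interactions of pair resamplings on arbitrary functions. We give a shorter, self-contained proof for all $n$ and $d$. Specifically, we observe that a slowly decaying eigenfunction of pair resampling cannot depend on the vertex labels. For such a function, overlapping pairs are handled by completing a square and one explicit coupling, and disjoint pairs by an operator identity and Jensen's inequality. The resulting mixing time is at most $n^2d^2(nd\ln n+\ln\varepsilon^{-1})$.

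## 1 Introduction

The von Neumann entropy summarizes the Laplacian spectrum of a graph in one number, and Qian et al. [12] use it as a structural encoding for graph learning. Their main result on its dynamics [12, Theorem 4.4] concerns a regular graph under random edge rewiring. In quantitative form [12, Eqs. (25) and (27)], it says that after $\mathrm{poly}(n,d)\log\varepsilon^{-1}$ steps the graph is $\varepsilon$-close to uniform, and its expected entropy is within $2\varepsilon\ln n$ of the uniform average. Their proof rests on the mixing theorem of Cooper, Dyer and Greenhill [6]. Consequently, a simpler proof has to simplify the mixing theorem itself.

Two strategies are available for general $d$. The first routes a flow between all pairs of graphs and bounds its congestion [6, 2]. The second resamples the neighborhoods of two vertices at a time and squares the resulting generator [8, 11]. The proof of OpenAI [11] follows the second strategy and is the simplest that we know. Its work is concentrated in four sections on the interaction of two resamplings.

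We keep the squared generator and remove most of that work. Exchanging the labels of two vertices of a regular graph is itself a possible outcome of resampling those two vertices. Hence any eigenfunction that could violate the desired spectral gap is **isomorphism invariant**, and only such functions need to be examined. The contributions are as follows.

- **A Reduction by Symmetry:** One two-line lemma gives the reduction to invariant functions. It also compares resampling with rewiring, and supplies half of the analysis of overlapping pairs.
- **Short Interaction Estimates:** Overlapping pairs reduce to a single Markov operator. Disjoint pairs need no classification of configurations and no computation of angles between subspaces.
- **The Theorem at Full Strength:** We obtain mixing on labelled graphs and convergence of the entropy from every initial graph. The proof uses only the spectral theorem for symmetric matrices and the inequalities of Cauchy–Schwarz and Jensen.

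## 2 Related Works

**Flow-based Methods.** Cooper, Dyer and Greenhill [6] bound the relaxation time for regular graphs by $O(d^{23}n^8)$. Amanatidis and Kleer [2] shorten the argument by building a flow on graphs with perturbed degrees and transferring it to the switch chain. Erdős et al. [7] cover all P-stable degree sequences. These proofs need circuit decompositions, encodings and counts of defective graphs, none of which appears here.

**Spectral Methods.** Fu, Qin and Wang [8] treat all bipartite degree sequences by applying the squared-generator method of Caputo [3] to pair resampling. OpenAI [11] treats all degree sequences of simple graphs, using the undirected Curveball trades of [5]. Robertson [13] obtains sharper bounds for small degrees through high-dimensional expansion.

**Borrowed Ideas.** Our outline is that of [11], including the idea of paying for negative disjoint-pair terms with switch energy. The encoding of a vertex triple, the separation of labels from counts, and the comparison of adjacent counts come from [8, 11]. Reducing an exchangeable system to a one-coordinate operator is familiar from the Kac walk [4, 3], and Lemma 4.1 is standard linear algebra. What we add is the reduction to invariant functions and the shorter interaction estimates that it permits. Section 5 compares the two proofs.

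## 3 Preliminary Concepts

**Notations.** Let $1\le d<n$ with $nd$ even. Let $\Omega$ be the set of simple $d$-regular graphs on $\{1,\dots,n\}$, viewed as edge sets, and let $\pi$ be uniform on $\Omega$. We assume $|\Omega|>1$, since otherwise there is nothing to prove. Real functions on $\Omega$ carry the inner product $\langle f,g\rangle=\sum_G f(G)g(G)$, and $\bar f_S$ is the average of $f$ over a set $S$. We call $f$ *invariant* if it takes equal values on isomorphic graphs.

**Von Neumann Entropy.** If $G$ has Laplacian $L$, let $p_1,\dots,p_n$ be the eigenvalues of $L/\mathrm{tr}(L)$. Then $\mathcal H_{\rm VN}(G)=-\sum_i p_i\ln p_i$.

**Edge Rewiring.** A *switch* replaces two disjoint edges $uv,xy$ by two non-edges $uy,xv$. Let $\Gamma$ be the graph on $\Omega$ whose edges are the switches. Its Laplacian $\Delta$ has the quadratic form
$$\mathcal E(f)=\langle f,\Delta f\rangle=\sum_{GG'\in\Gamma}\big(f(G)-f(G')\big)^2 .$$
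We write $\mathcal E_F(f)$ for the part of this sum with $G,G'\in F$.

Every $G\in\Omega$ has $N=\binom{nd/2}{2}-n\binom d2$ pairs of disjoint edges. The *rewiring chain* picks such a pair uniformly, proposes a uniform perfect matching of its four endpoints, and accepts if the result is simple. Its transition matrix is $P=I-\theta\Delta$ with $\theta=1/(3N)$. We allow any $\theta\in[\frac1{6N},\frac1{2N}]$. This also covers the lazy chain and the chain that never proposes the current matching.

**Pair Resampling.** For a set $D$ of vertex pairs, let $A_Df(G)$ be the average of $f$ over the graphs of $\Omega$ that agree with $G$ outside $D$. Each $A_D$ is an orthogonal projection. For a vertex pair $a$, let $\partial a$ be the set of pairs with exactly one end in $a$, and put
$$A_a=A_{\partial a},\qquad h_a=I-A_a,\qquad Q=\sum_a h_a .$$

The classes over which $A_a$ averages are the *$a$-fibers*. Within a fiber, each vertex outside $a$ has a fixed number of neighbors in $a$. We call it a *single* if this number is one. The two vertices of $a$ have equal degrees, so they share the singles equally. Recording the singles joined to the first vertex therefore identifies a fiber with the $k$-subsets of its $2k$ singles. A switch inside the fiber exchanges one element of the subset for one outside it.

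## 4 Entropy Convergence via Relabelling Symmetry

In this section, we show that $Q$ has no eigenvalue in $(0,1)$ and deduce the main theorem. We first reduce to invariant functions, and then show that the cross terms in $\|Qf\|^2$ have a nonnegative sum. All proofs are given in the appendices.

### 4.1 Theoretical Foundations: Slow Eigenfunctions Ignore Labels

**Lemma 4.1.** *Let a linear involution $\sigma$ commute with a self-adjoint operator $B$. Suppose that $\langle u,Bu\rangle\ge\gamma\|u\|^2$ whenever $\sigma u=-u$. Then $\sigma$ fixes every eigenfunction of $B$ with eigenvalue less than $\gamma$.*

**Corollary 4.2.** *(i) Every eigenfunction of $Q$ with eigenvalue less than $1$ is invariant. (ii) Every $f$ satisfies $\langle f,Qf\rangle\le\mathcal E(f)$.*

Both statements are proved in **Appendix A**.

### 4.2 Three-Vertex Interaction: Overlapping Pairs

**Proposition 4.3.** *If $f$ is invariant and $|a\cap b|=1$, then $\langle h_af,h_bf\rangle\ge0$.*

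For invariant $f$, the three resamplings inside a triple produce the same function of three exchangeable variables. It then suffices to bound one correlation by $1/2$, which we do in **Appendix B**.

### 4.3 Four-Vertex Interaction: Disjoint Pairs

**Proposition 4.4.** *If $f$ is invariant, then $\sum_{a\cap b=\emptyset}\langle h_af,h_bf\rangle\ge0$, where the sum is over ordered pairs $(a,b)$.*

Two disjoint resamplings share only the four possible edges between $a$ and $b$. Invariance makes the resulting error vanish unless the edges present form a perfect matching. The proof is in **Appendix C**.

### 4.4 Integration: Mixing and Entropy Convergence

**Theorem 4.5 (Main Theorem).** *Let $(G_t)$ be the rewiring chain started at any $G_0\in\Omega$, and let $0<\varepsilon<1$. For every $T\ge n^2d^2(nd\ln n+\ln\varepsilon^{-1})$,*
$$d_{\rm TV}\big(P^T(G_0,\cdot),\pi\big)\le\varepsilon\qquad\text{and}\qquad\big|\mathbb E[\mathcal H_{\rm VN}(G_T)]-\mathbb E_\pi[\mathcal H_{\rm VN}]\big|\le\varepsilon\ln(1+1/d).$$

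The proof is in **Appendix D**. Since $1+1/d\le n$, the theorem contains [12, Theorem 4.4] and its quantitative form.

**Remark:** The other theorem of Qian et al., on the stability of their entropy kernel [12, Theorem 4.5], also has a short proof. We record it in **Appendix E**, which is independent of the rest.

## 5 Comparison with the Closest Proof

Table 1 lists the steps of [11, Sections 3–6] and their replacements. The theorem of [11] covers every degree sequence, whereas our savings use regularity, which is the setting of [12]. We claim a simpler proof rather than a new bound: our mixing estimate could also be obtained by combining [11] with the comparison argument of [8, Lemma 3.1].

Table 1: Interaction estimates in the two proofs.

| Step | OpenAI [11] | This paper |
|---|---|---|
| Functions examined | All functions | Invariant functions |
| Vertex triple | Three row functions and a conditional variance decomposition | One function and one completed square |
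| Labels in a triple | Spectral decomposition of a transposition Laplacian | Lemma 4.1 |
| Counts in a triple | Factorial weights, likelihood ratios and a quantile coupling | Delete two tokens and move at most one |
| Disjoint pairs | Cases by cross-edge count, a rank-one correlation and a five-part orthogonal decomposition | Identity (3) |
| Sum of the errors | A projection inequality on arbitrary slices | Jensen's inequality on the middle slice |

## 6 Conclusion

On regular graphs, pair resampling quickly forgets the vertex labels, so its spectral gap needs to be checked only on invariant functions. This observation yields a short and complete proof that edge rewiring mixes in polynomial time, and hence that the expected entropy converges.

## A Proof of Lemma 4.1 and Corollary 4.2

*Proof of Lemma 4.1.* If $Bf=\lambda f$, then $u=f-\sigma f$ satisfies $Bu=\lambda u$ and $\sigma u=-u$. Thus $\lambda\|u\|^2\ge\gamma\|u\|^2$, and $\lambda<\gamma$ forces $u=0$. □

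*Proof of Corollary 4.2.* (i) Let $\sigma_a$ exchange the labels of the two vertices of $a$. Conjugation by $\sigma_a$ permutes the summands of $Q$, so $\sigma_a$ commutes with $Q$. Moreover, $\sigma_a$ maps each $a$-fiber to itself. Hence $\sigma_au=-u$ implies $A_au=0$, and so $\langle u,Qu\rangle\ge\langle u,h_au\rangle=\|u\|^2$. Apply Lemma 4.1 to every $a$, and recall that transpositions generate all relabellings.

(ii) View a fiber $F$ as the $k$-subsets of its singles. The Laplacian of $\Gamma[F]$ is $\sum_\tau(I-\tau)$, where $\tau$ runs over the transpositions of the singles, acting on subsets. This sum commutes with every $\tau$. Its summands are positive semidefinite, and $(I-\tau)u=2u$ when $\tau u=-u$. By Lemma 4.1, its eigenfunctions with eigenvalue less than $2$ are constant. Therefore
$$\sum_{G\in F}\big(f(G)-\bar f_F\big)^2\le\tfrac12\mathcal E_F(f).$$
Sum over all $a$ and all $a$-fibers. The left sides add up to $\langle f,Qf\rangle$. The switch $uv,xy\to uy,xv$ lies in an $a$-fiber exactly for $a=\{u,x\}$ and $a=\{v,y\}$, so the right sides add up to $\mathcal E(f)$. □

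## B Proof of Proposition 4.3

*Proof.* Let $a=\{1,2\}$, $b=\{1,3\}$ and $U=\{1,2,3\}$. Fix the graph $G-U$, and let $\mathbb E$ be the uniform average over its completions in $\Omega$. It suffices to prove $\mathbb E[h_af\cdot h_bf]\ge0$.

**(i) Encoding by tokens.** The degrees determine how many neighbors each $w\notin U$ has in $U$, and hence how many edges lie inside $U$. We record the remaining choices by placing labelled tokens on $U$.

- A vertex $w$ with one neighbor in $U$ puts a positive token on that neighbor. A vertex $w$ with two puts a negative token on its non-neighbor.
- If $U$ spans two edges, one more positive token goes on their common end. If it spans one edge, one more negative token goes on the third vertex.

Let $R_i$ be the set of tokens on $i$. Its *charge* is its number of positive tokens minus its number of negative tokens. The degree of $i$ is this charge plus a constant that depends on neither $i$ nor the placement. Thus the completions are exactly the placements in which $R_1,R_2,R_3$ have the same charge $c$, one third of the total. In particular, $(R_1,R_2,R_3)$ is exchangeable.

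Suppose that $R_1$ is any set of charge $c$. The other tokens have total charge $2c$, so their number is even. Put such a token on the *left* if it is positive and on $2$, or negative and on $3$. Put it on the *right* otherwise. The charges of $R_2$ and $R_3$ agree exactly when the two sides have equal size. Hence every set of charge $c$ occurs as $R_1$, and given $R_1$ the other tokens are bisected uniformly.

**(ii) A correlation bound.** Define $Kg(R)=\mathbb E[g(R_2)\mid R_1=R]$. By exchangeability, $K$ is self-adjoint with respect to the law of $R_1$. We claim that $Kg=\lambda g$ with $\lambda>1/2$ forces $g$ to be constant.

Let $\sigma$ exchange two tokens $x,y$ of the same sign. It commutes with $K$. If $\sigma u=-u$, then $u(R_i)$ vanishes off the event $B_i$ that $R_i$ contains exactly one of $x,y$. Given $R_1$ satisfying $B_1$, the other token is on $2$ with probability $1/2$. By Cauchy–Schwarz and exchangeability,
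$$\mathbb E[u(R_1)u(R_2)]=\mathbb E[u(R_1)\mathbf 1_{B_2}\cdot u(R_2)\mathbf 1_{B_1}]\le\mathbb E[u(R_1)^2\mathbf 1_{B_2}]=\tfrac12\mathbb E[u(R_1)^2].$$
Lemma 4.1, applied to $-K$ with $\gamma=-1/2$, gives $\sigma g=g$. Therefore $g(R)=\varphi(j)$, where $j$ is the number of positive tokens in $R$.

The possible values of $j$ form an interval of integers. Two consecutive values $j,j+1$ are realized by sets $R$ and $R\cup\{x,y\}$, now with $x$ positive and $y$ negative. Bisect the tokens outside $R$ uniformly, and delete $x$ and $y$. If they were on the same side, move a uniformly chosen token from the other side to that side. By symmetry, the result is a uniform bisection of the tokens outside $R\cup\{x,y\}$.

Let $J$ and $J'$ count the positive tokens on the left before and after this operation. If $x$ was on the left, that side loses $x$ and gains at most one token. Otherwise it gains nothing and loses exactly one token. Thus $J-J'\in\{0,1\}$. Each token is on the left with probability $1/2$, so $\mathbb E[J-J']=1/2$. Writing $\delta$ for the largest absolute increment of $\varphi$, we get
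$$\lambda\,|\varphi(j)-\varphi(j+1)|=\big|\mathbb E[\varphi(J)-\varphi(J')]\big|\le\delta/2 .$$
Maximizing over $j$ gives $\delta=0$, which proves the claim. By the spectral theorem,
$$\mathbb E[g(R_1)g(R_2)]\le\tfrac12\mathbb E[g(R_1)^2]\qquad\text{for every }g\text{ with }\mathbb E[g(R_1)]=0.\tag{1}$$

**(iii) Completing the square.** Subtract a constant so that $\mathbb E[f]=0$. The set $R_1$ records exactly which of the pairs $23$ and $1w$, for $w\notin U$, are edges. Hence $A_{\{2,3\}}f=\mathbb E[f\mid R_1]$, and likewise for the other two pairs. Since $f$ is invariant, $g_i:=\mathbb E[f\mid R_i]$ equals $g(R_i)$ for one function $g$. Put $s=\mathbb E[g_i^2]=\mathbb E[fg_i]$ and $r=\mathbb E[g_1g_2]$. Then, by (1),
$$\mathbb E[h_af\cdot h_bf]=\mathbb E[f^2]-2s+r=\mathbb E\Big[\Big(f-\frac{g_1+g_2+g_3}{2}\Big)^2\Big]+\frac{s-2r}{4}\ge0.\tag{2}$$
□

## C Proof of Proposition 4.4

*Proof.* **(i) An operator identity.** If $D\subseteq D'$, then $A_DA_{D'}=A_{D'}A_D=A_{D'}$. The two projections also commute if $D\cap D'=\emptyset$. Indeed, once the degree sequence of $G\cap D$ is fixed, $G\cap D$ and $G\setminus D$ range independently. Then $A_D$ acts only on the former, and $A_{D'}$ only on the latter.

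For disjoint $a,b$, put
$$X=\partial a\setminus\partial b,\qquad Y=\partial b\setminus\partial a,\qquad Z=\partial a\cap\partial b.$$
Any two of $A_X,A_Y,A_Z,A_a,A_b$ commute, except possibly $A_a$ and $A_b$. Since $(I-A_Z)h_ah_b=I-A_Z$, we have
$$h_ah_b=(I-A_Z)+A_Z(I-A_X)h_b+A_Z(A_X-A_a)(I-A_Y)+A_Z(A_X-A_a)(A_Y-A_b).\tag{3}$$
The two middle terms are products of commuting orthogonal projections, so they are positive semidefinite. With $p_{ab}=(A_X-A_a)f$ and $p_{ba}=(A_Y-A_b)f$, it follows that
$$\langle h_af,h_bf\rangle\ge\|f-A_Zf\|^2+\langle A_Zp_{ab},p_{ba}\rangle.\tag{4}$$

**(ii) Locating the error.** Let $M_{ab}$ be the set of graphs whose edges between $a$ and $b$ form a perfect matching. On $M_{ab}$, the operator $A_Z$ averages over the two matchings. Elsewhere it does nothing, because any other binary $2\times2$ matrix is determined by its row and column sums. For fixed $a$, this gives
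$$\sum_b\|f-A_Zf\|^2=\tfrac12\sum_{a\text{-fibers }F}\mathcal E_F(f).\tag{5}$$

On an $a$-fiber $F$, the operator $A_X$ averages $f$ given the attachments of the singles that lie in $b$. The relabelling $\sigma_a$ reverses all attachments and preserves $f$. Hence $p_{ab}=0$ on $F$ unless both vertices of $b$ are singles. In that case, on $M=F\cap M_{ab}$ the function $p_{ab}$ is the constant $\bar f_M-\bar f_F$.

In particular, $A_Zp_{ab}=p_{ab}$. Moreover, $p_{ab}p_{ba}$ vanishes unless each of $a,b$ consists of singles of the other, that is, off $M_{ab}$. The last term of (4) is therefore at least $-\frac12\sum_{M_{ab}}(p_{ab}^2+p_{ba}^2)$. Summing (4) over $(a,b)$ and using (5), it remains to show, for every $a$-fiber $F$, that
$$\sum_b\ \sum_{G\in F\cap M_{ab}}p_{ab}(G)^2\le\tfrac12\mathcal E_F(f).\tag{6}$$

**(iii) Counting across a cut.** Let $F$ have $2k$ singles, and let $b$ be a pair of them. Then $M=F\cap M_{ab}$ consists of the $k$-subsets containing exactly one vertex of $b$, so $|M|/|F|=k/(2k-1)\ge1/2$. For $k\le1$ the left side of (6) is zero, so let $k\ge2$. On $M$,
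$$|p_{ab}|=\Big(1-\frac{|M|}{|F|}\Big)\big|\bar f_M-\bar f_{F\setminus M}\big|\le\tfrac12\big|\bar f_M-\bar f_{F\setminus M}\big|.$$
Let $C_b$ be the set of switches between $M$ and $F\setminus M$. Each member of $M$ meets $2(k-1)$ of them, and each member of $F\setminus M$ meets $2k$. So the ends of a uniform element of $C_b$ are uniform in $M$ and in $F\setminus M$. Jensen's inequality gives
$$\sum_{G\in M}p_{ab}(G)^2\le\frac1{8(k-1)}\sum_{GG'\in C_b}\big(f(G)-f(G')\big)^2 .$$
A switch exchanging the singles $x,y$ belongs to $C_b$ exactly when $|b\cap\{x,y\}|=1$. There are $4(k-1)$ such pairs $b$, so summing over $b$ proves (6). □

## D Proof of Theorem 4.5

*Proof.* **(i) Connectivity.** We recall the Havel–Hakimi argument [9] that switches connect any two graphs with the same degrees. Fix a vertex $v$ and a set $S$ of $\deg(v)$ other vertices of largest degree. If the neighborhood of $v$ is not $S$, take a non-neighbor $x\in S$ and a neighbor $y\notin S$. Since $\deg(x)\ge\deg(y)$, some $z\notin\{v,x,y\}$ is adjacent to $x$ but not to $y$. The switch $vy,xz\to vx,yz$ gives $v$ one more neighbor in $S$. In this way, bring both graphs to neighborhood $S$ at $v$, delete $v$, and induct. Hence $\Gamma$ is connected.

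**(ii) The spectral gap.** Let $Qf=\lambda f$ with $f\ne0$ and $0\le\lambda<1$. By Corollary 4.2(i), $f$ is invariant. Propositions 4.3 and 4.4 give
$$\lambda^2\|f\|^2=\sum_{a,b}\langle h_af,h_bf\rangle\ge\sum_a\|h_af\|^2=\lambda\|f\|^2 .$$
Thus $\lambda=0$ and every $h_af$ vanishes. So $f$ is constant on every fiber, and by (i) it is constant. By the spectral theorem and Corollary 4.2(ii), every $f$ of mean zero satisfies
$$\|f\|^2\le\langle f,Qf\rangle\le\mathcal E(f).\tag{7}$$

**(iii) Mixing.** Deleting two disjoint edges from $G$ leaves a graph with at most three completions in $\Omega$, and these form a clique of $\Gamma$. Such cliques partition the edges of $\Gamma$, and each $G$ lies in $N$ of them. Hence $\mathcal E(f)\le3N\|f\|^2$. Together with (7), this places the eigenvalues of $P$ on mean-zero functions in $[-\frac12,1-\theta]$.

We have $(nd)^{-2}\le\theta\le\frac12$, and listing the neighbors of each vertex shows $|\Omega|\le n^{nd}$. By Cauchy–Schwarz,
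$$d_{\rm TV}\big(P^T(G_0,\cdot),\pi\big)\le|\Omega|^{1/2}\,\|P^T(\mathbf 1_{G_0}-\pi)\|\le|\Omega|^{1/2}(1-\theta)^T\le n^{nd}e^{-T/(nd)^2}\le\varepsilon .$$

**(iv) Entropy.** For $G\in\Omega$ we have $\sum_ip_i^2=\mathrm{tr}(L^2)/(nd)^2=(1+1/d)/n$. Jensen's inequality gives
$$\ln n-\ln(1+1/d)=-\ln\sum_ip_i^2\le\mathcal H_{\rm VN}(G)\le\ln n .$$
The expectations of a function under two laws differ by at most the length of its range times their total variation distance. This completes the proof. □

## E Stability of the Entropy Kernel

**Proposition E.1.** *Let $E,\hat E$ be edge sets on the same $n$ vertices that differ in at most $m<|E|$ edges, and suppose that $t=m/(|E|-m)\le1$. Then their entropies differ by at most $t\ln(n-1)+h(t)$, where $h$ is the binary entropy.*

The condition $t\le1$ is needed for $h(t)$ to be defined. The kernel $\frac12e^{-|x-y|}$ is $\frac12$-Lipschitz in each argument, so applying the proposition to two node contexts gives [12, Theorem 4.5].

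*Proof.* We use a decomposition in the style of Alicki, Fannes and Winter [1, 14]. For density matrices $\rho,\omega$, the entropy $S(\rho)=-\mathrm{tr}(\rho\ln\rho)$ satisfies [10, Section 11.3]
$$0\le S\big((1-t)\rho+t\omega\big)-(1-t)S(\rho)-tS(\omega)\le h(t).$$
For an edge set $C$, the normalized Laplacian $\rho_C$ is the average of $\frac12(\mathbf e_x-\mathbf e_y)(\mathbf e_x-\mathbf e_y)^\top$ over $xy\in C$. Take $C=E\cap\hat E$. Each of $E,\hat E$ has at least $|E|-m$ edges, of which at most $m$ lie outside $C$. So each of $\rho_E,\rho_{\hat E}$ has the form $(1-t)\rho_C+t\omega$, where $\omega$ is a convex combination of edge matrices. Such an $\omega$ annihilates the all-ones vector, so $0\le S(\omega)\le\ln(n-1)$. Both entropies therefore exceed $(1-t)S(\rho_C)$ by an amount between $0$ and $t\ln(n-1)+h(t)$. □
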